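# Consistent selection of the best model in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Summary.** When no candidate regression model is correct, it is commonly held that the best candidate can be approached but not identified. We show that this depends on the meaning of "best". For nested linear models with Gaussian noise, we give a criterion that selects exactly the model of smallest *loss*, with probability tending to one, in parametric settings and in a range of nonparametric ones. The latter include cosine series regression for an open dense set of functions in the Sobolev space $H^2$. Over the same nonparametric classes, no procedure consistently selects the model of smallest *risk*, and every criterion based on residual sums of squares finds the model of smallest loss with probability tending to zero. The smoothness requirements are shown to be sharp.

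**Keywords:** Loss, Nonparametric regression, Order selection, Risk, Selection consistency

## 1. Introduction

Suppose that we observe $\boldsymbol y_n=\boldsymbol f_n+\boldsymbol e_n\in\mathbb R^n$, where $\boldsymbol e_n\sim\mathcal N(0,\sigma^2I)$. For $1\le k\le d_n$, model $k$ uses the first $k$ columns of a non-random design matrix of full column rank. Its least squares fit $\hat{\boldsymbol f}_n(k)$ has residual sum of squares $S_n(k)$, loss $\mathcal L_n(k)=n^{-1}\|\boldsymbol f_n-\hat{\boldsymbol f}_n(k)\|^2$, and risk $\mathcal R_n(k)=E\mathcal L_n(k)=\Delta_n(k)+\sigma^2k/n$, where $\Delta_n(k)$ is the approximation error. Let $k_n^L$ be the almost surely unique minimizer of the loss, and $\mathcal A_n^R$ the set of minimizers of the risk. Following Ding, Tarokh and Yang (n.d.), hereafter DTY, a procedure $\hat k$ is *$\mathcal L$-consistent* if $\mathbb P(\hat k=k_n^L)\to1$, and *$\mathcal R$-consistent* if $\mathbb P(\hat k\in\mathcal A_n^R)\to1$.

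Two lines of work bear on whether these goals can be reached. The first is the theory of model selection. In parametric situations, where some candidate is correct, both goals typically amount to finding the smallest correct model (DTY, Proposition 1), and BIC (Schwarz, 1978) does so. In nonparametric situations the standard guarantee is asymptotic efficiency, $\mathcal L_n(\hat k)/\mathcal L_n(k_n^L)\to_p1$, which holds for the $C_p$ method and its relatives (Mallows, 1973; Shibata, 1981; Li, 1987; Shao, 1997). The procedure of Liu and Yang (2011) and the Bridge criterion of DTY combine the two guarantees.

Exact selection in nonparametric situations is regarded as unachievable (Ding et al., 2018). The formal support in DTY is their Theorem 1, a negative statement about $\mathcal R$-consistency whose leading case is $\Delta_n(k)=ck^{-\gamma}$ with $0<\gamma<1$. It is restricted to criteria that, among other things, see the data only through $S_n(\cdot)$, a property they call *least squares sufficiency*. From it they conclude that selection consistency cannot be achieved adaptively over the two situations.

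The second line of work concerns bandwidth selection, where the loss is known to be the harder target. The risk-optimal bandwidth can be estimated at the parametric rate given enough smoothness. The loss-optimal bandwidth cannot be estimated with an error of smaller order than its own fluctuation (Hall and Marron, 1987, 1991; Hall and Johnstone, 1992). Both lines suggest that $\mathcal L$-consistency is hopeless, and the following questions do not seem to have been raised.

*Are $\mathcal L$- and $\mathcal R$-consistency still equivalent in nonparametric situations? And is anything lost by reducing the data to residual sums of squares?*

The purpose of this work is to show that the two notions separate, and that the random target is the attainable one. We construct a criterion that is $\mathcal L$-consistent in both parametric and nonparametric situations, including examples with $\Delta_n(k)=ck^{-\gamma}$ for every $\gamma>0$. In these examples the success probability of every least squares sufficient criterion tends to zero, even if the criterion is allowed to know $\boldsymbol f_n$.

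Several ingredients have precedents. Pilot estimates were used to pursue the loss-optimal smoothing parameter by Hall and Johnstone (1992). Maillard (2021) approximated cross-validation near the optimal order of a series estimator by a convex function plus a Brownian motion. Groeneboom (1989) showed that the location of the extremum of a Brownian motion with parabolic drift moves only by jumps when the drift is tilted. Our Proposition 2 is a discrete statement in that spirit for arbitrary small perturbations, and its proof adapts the conditioning idea of the isolation lemma (Mulmuley et al., 1987). Our pilot combines complexity penalization (Birgé and Massart, 2001) with shift invariance (Juditsky and Nemirovski, 2009; Ostrovskii, 2024).

Section 2 defines the criterion and explains the idea. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. A new selection criterion

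Let $\boldsymbol q_1,\ldots,\boldsymbol q_{d_n}$ be the Gram–Schmidt orthonormalization of the columns. Put $z_j=\boldsymbol q_j^{\mathrm T}\boldsymbol y_n$, $\mu_j=\boldsymbol q_j^{\mathrm T}\boldsymbol f_n$ and $\xi_j=z_j-\mu_j$. For a sequence $g$, define
$$W^g(k)=\sum_{j\le k}(z_j^2-2z_jg_j).$$
Then
$$n\mathcal L_n(k)=\|\boldsymbol f_n\|^2+W^\mu(k),\qquad W^\mu(k)=\sum_{j\le k}(\xi_j^2-\mu_j^2),\qquad S_n(k)=S_n(d_n)+\sum_{k<j\le d_n}z_j^2. \tag{1}$$
The loss depends on the signs of the $z_j$, whereas the residual sums of squares do not.

For a finite set $\Omega\subset[0,\pi]$, let $V_\Omega$ be the space of sequences indexed by $j\in\mathbb Z$ and spanned by $\cos\omega j$, $\sin\omega j$, $j\cos\omega j$ and $j\sin\omega j$ for $\omega\in\Omega$. Let $\hat\sigma^2$ be an estimator of $\sigma^2$. The *signed loss criterion* (SLC) selects $\hat k_{\rm SLC}$ as follows.

(a) Let $K$ minimize the $C_p$ statistic $G(k)=S_n(k)+2\hat\sigma^2k$. If $K\le\log n$, return the minimizer of $S_n(k)+\hat\sigma^2k\log n$. Otherwise put $h=\lfloor\min(K^{2/3}\log^2K,\,K/4)\rfloor$, and return $K$ if $K+2h>d_n$.

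(b) Let $(\tilde\Omega,\tilde\mu)$ minimize
$$\sum_{|j-K|\le2h}(z_j-g_j)^2+40\,\hat\sigma^2|\Omega|\log K$$
over $\Omega\subseteq\{\pi t/K^2:t=0,\ldots,K^2\}$ and $g\in V_\Omega$.

(c) Return the minimizer of $W^{\tilde\mu}(k)$ subject to $|k-K|\le h$ and $G(k)\le G(K)+\hat\sigma^2h$.

The last constraint is a safeguard. However poor the pilot $\tilde\mu$ is, step (c) raises the $C_p$ statistic by only $o(K)\hat\sigma^2$.

Here is the intuition. Near the risk-optimal dimension $D$, the loss is a random walk whose drift at $j$ is of order $(j-D)/D$. Its minimizer is therefore spread over about $N=D^{2/3}$ models. An error of size $\eta$ in the pilot tilts the walk by about $\eta$ per step. A random walk rises by about $\sqrt m$ at distance $m$ from its minimum, so the minimizer does not move at all when $\eta\sqrt N$ is small. Pooling slightly more than $N$ neighbouring coefficients gives this accuracy. The risk, in contrast, is locally a parabola, and the same tilt moves its minimizer by about $\eta D$. The roughness of the loss is what makes its minimizer identifiable.

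## 3. Asymptotic performance of SLC and other criteria

### 3.1. Regression models and assumptions

Let $D=D_n$ be integers with $D/\log n\to\infty$ and $2D\le d_n$. Put $N=\lceil D^{2/3}\rceil$ and $N_+=N\log^3D$. We use the following conditions for all large $n$.

**(A1)** There are constants $c_1,c_2>0$ such that, for all $k\le d_n$,
$$\Gamma(k):=n\{\mathcal R_n(k)-\mathcal R_n(D)\}\ge c_1\frac{(k-D)^2}{k+D}-c_2\sqrt N .$$

**(A2)** There are fixed distinct $\omega_1,\ldots,\omega_{s_0}\in(-\pi,\pi]$ and bounded complex numbers $a_{n,l},b_{n,l}$ such that the sequence
$$\nu_j=\sum_{l=1}^{s_0}\Big(a_{n,l}+b_{n,l}\frac{j-D}{D}\Big)e^{\mathrm i\omega_lj}$$
is real and $\sum_{|j-D|\le N_+}(\mu_j-\nu_j)^2\to0$.

**(A3)** $\hat\sigma^2-\sigma^2=O_p(N^{-1/2})$.

**Remark 1 (Meaning of the conditions).** Condition (A1) says that the risk has the curvature typical of algebraic decay. Condition (A2) says that a vanishing fraction of the coefficients, those near $D$, follow a few slowly modulated oscillations. The criterion does not know $D$, the frequencies, or their number. Condition (A3) is trivial when $\sigma^2$ is known.

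In the following two examples, $d_n=\lfloor n/2\rfloor$.

**Example 1 (Smoothly decaying coefficients).** Let $\theta:[1,\infty)\to(0,\infty)$ have a local exponent $p(t)=-\frac{d}{dt}\log\theta(e^t)$ that is bounded, Hölder continuous of some order, and satisfies $\inf p>1/2$. Let $\mu_j=\sqrt n\,\theta(j)$ for $j\le d_n$. Let the part of $\boldsymbol f_n$ orthogonal to the largest model have a given direction and squared length $n\sum_{j>d_n}\theta(j)^2$. Then $\Delta_n(k)=\sum_{j>k}\theta(j)^2$. The choice $\theta(x)^2=c\{(x-1)^{-\gamma}-x^{-\gamma}\}$ for $x\ge2$ gives $\Delta_n(k)=ck^{-\gamma}$, for any $\gamma>0$.

**Example 2 (Cosine series regression).** Let $\boldsymbol f_n$ consist of the values of a fixed function $f$ at $x_i=(i-\frac12)/n$, and let the $j$th regressor be $\cos\{\pi(j-1)x\}$. Suppose that either

(a) $f\in H^2[0,1]$ and $(f'(0),f'(1))\ne(0,0)$, or

(b) $f$ is the sum of a function in $H^1[0,1]$ and a right-continuous step function with finitely many jumps, at least one, all in $(0,1)$.

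Case (a) omits only a closed subspace of $H^2$ of codimension two.

**Proposition 1.** *Conditions (A1) and (A2) hold in Examples 1 and 2. The estimator $\hat\sigma^2=S_n(d_n)/(n-d_n)$ satisfies (A3) in Example 2, and in Example 1 when $\Delta_n(k)=ck^{-\gamma}$ with $\gamma\ge1/3$.*

### 3.2. Adaptive selection consistency

**Theorem 1.** *SLC is $\mathcal L$-consistent in each of the following cases.*

- *Case 1 (parametric): $\boldsymbol f_n$ lies in a fixed model $k_0$, $\mu_{k_0}^2/\log n\to\infty$, and $\hat\sigma^2\to_p\sigma^2$.*
- *Case 2 (nonparametric): (A1)–(A3) hold.*

In both cases the ratio $\mathcal L_n(\hat k_{\rm SLC})/\mathcal L_n(k_n^L)$ therefore equals one with probability tending to one. The main tool is the following finite-sample result.

**Proposition 2 (Stability of the best model).** *Let $z_j=\nu_j+\xi_j$ for $1\le j\le3M$, where the $\xi_j$ are independent $\mathcal N(0,1)$. Suppose that, for some $B\ge1$, we have $|\nu_j|\le B$ and*
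$$\Big|\sum_{j\in I}(1-\nu_j^2)\Big|\le B\big(1+|I|/\sqrt M\big)\quad\text{for every interval }I. \tag{2}$$
*Let $\kappa$ minimize $W^\nu$ on $\{0,\ldots,3M\}$. Let $u$ be a non-random nonnegative vector supported on $\{1,\ldots,2M\}$, with Euclidean norm $\|u\|\le1$. Then, with probability at least $1-C_B\|u\|^{1/2}$, the point $\kappa$ is the unique minimizer of $W^g$ simultaneously for all $g$ satisfying $|g_j-\nu_j|\le u_j$ for every $j$. The constant $C_B$ depends only on $B$.*

Because the conclusion is simultaneous in $g$, the pilot may be computed from the same data.

### 3.3. Do residual sums of squares suffice?

**Theorem 2.** *Assume (A1) and (A2). Let $\hat k$ be any function of $S_n(1),\ldots,S_n(d_n)$, possibly randomized and possibly depending on $\boldsymbol f_n$ and $\sigma^2$. Then $\mathbb P(\hat k=k_n^L)\to0$.*

This covers AIC, BIC, $C_p$, generalized cross-validation and the Bridge criterion, with the usual variance estimates. Applied to rules that ignore the data, it gives $\max_k\mathbb P(k_n^L=k)\to0$. Thus the target that SLC finds in Case 2 does not concentrate on any bounded number of fixed models.

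**Remark 2 (The role of signs).** Suppose that the $\mu_j$ are multiplied by independent fair signs. The signs of the $z_j$ are then independent of the pairs $(|z_j|,z_j\mu_j)$, whose law is unchanged. Every procedure then acts as a randomized rule of the kind in Theorem 2, and its average success probability tends to zero. So the approximation errors alone do not determine whether the best model can be found, and some assumption on signs, such as (A2), is unavoidable.

### 3.4. Can the model of smallest risk be selected?

For a single regression function, the rule that always returns an element of $\mathcal A_n^R$ is trivially $\mathcal R$-consistent. A negative result for all procedures must therefore leave something unknown. The amplitude is enough. Write $\mathbb P_t$ and $\mathcal A_n^R(t)$ for the law and the set of risk minimizers when the mean is $t\boldsymbol f_n$.

**Theorem 3.** *Let $\boldsymbol f_n$ be as in Example 1 or 2, and let $\hat k$ be any procedure.*

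*(i) Every open interval in $(0,\infty)$ contains a $t$ at which $\hat k$ is not $\mathcal R$-consistent.*

*(ii) In Example 1 with $\Delta_n(k)=ck^{-\gamma}$ and $0<\gamma<1$,*
$$\int_1^2\mathbb P_t\{\hat k\in\mathcal A_n^R(t)\}\,dt\to0 .$$

With $\sigma^2$ known, SLC is $\mathcal L$-consistent at every $t>0$ in these same families.

### 3.5. Sharpness of the smoothness conditions

The Sobolev exponent in Example 2(a) cannot be lowered. The Hölder continuity in Example 1 cannot be weakened to uniform continuity.

**Theorem 4.** *Let $\sigma^2$ be known.*

*(i) Suppose that $\hat k$ is $\mathcal L$-consistent throughout Example 2(a). Then $\liminf_n\mathbb P(\hat k=k_n^L)=0$ for some $f\in\bigcap_{s<2}H^s[0,1]$ with $f'(0)=f'(1)=1$.*

*(ii) Suppose that $\hat k$ is $\mathcal L$-consistent throughout Example 1. Then $\liminf_n\mathbb P(\hat k=k_n^L)=0$ for some smooth decreasing $\theta$ with $p(t)\to1$ as $t\to\infty$.*

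## 4. Conclusion

The model of smallest loss can be identified exactly in classical nonparametric problems, by a criterion that is also consistent in parametric ones. What stops the usual criteria is their reliance on residual sums of squares. The model of smallest risk cannot be identified in these problems by any method.

The results concern what is identifiable within a given list of models. In Example 2, the boundary behaviour of $f$ could also be used to build better estimators outside the list, as in Eubank and Speckman (1990). The constants in SLC were chosen for the proofs, and we make no claim about its performance at moderate sample sizes. It would be interesting to find the optimal rate at which the error probability vanishes, and to treat non-Gaussian noise and non-nested models.

## References

Birgé, L. and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc. 3*, 203–268.

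Ding, J., V. Tarokh, and Y. Yang (n.d.). Optimal variable selection in regression models. Manuscript.

Ding, J., V. Tarokh, and Y. Yang (2018). Model selection techniques: an overview. *IEEE Signal Process. Mag. 35*(6), 16–34.

Eubank, R. L. and P. Speckman (1990). Curve fitting by polynomial-trigonometric regression. *Biometrika 77*, 1–9.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields 81*, 79–109.

Hall, P. and I. Johnstone (1992). Empirical functionals and efficient smoothing parameter selection. *J. R. Stat. Soc. Ser. B 54*, 475–530.

Hall, P. and J. S. Marron (1987). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist. 15*, 163–181.

Hall, P. and J. S. Marron (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields 90*, 149–173.

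Juditsky, A. and A. Nemirovski (2009). Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal. 27*, 157–179.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist. 15*, 958–975.

Liu, W. and Y. Yang (2011). Parametric or nonparametric? A parametricness index for model selection. *Ann. Statist. 39*, 2074–2102.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics 15*, 661–675.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica 7*, 105–113.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.

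Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist. 6*, 461–464.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica 7*, 221–242.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika 68*, 45–54.

# Appendices

## A. Notation

By rescaling we take $\sigma=1$. Intervals of indices are sets of consecutive integers, and the interval *between* $k$ and $k'$ is $(\min(k,k'),\max(k,k')]$. We write $\|v\|_I^2=\sum_{j\in I}v_j^2$. The constants $c,C>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

Under (A2), put $r_j=\mu_j-\nu_j$ for $|j-D|\le N_+$. Then $\|r\|\to0$, and $\mu_j$ and $\nu_j$ are bounded on this range.

## B. Proof of Proposition 1

*Example 1.* Let $D$ be the largest integer with $n\theta(D)^2\ge1$. The bounds on $p$ give $n^c\le D=o(n)$. Since $p\ge1/2$, we have $\mu_j^2\le(D+1)/j$ for $j>D$ and $\mu_j^2\ge D/j$ for $j\le D$. The increments of $\Gamma$ are $1-\mu_j^2$, so
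$$\Gamma(k)\ge\frac{|k-D|(|k-D|-1)}{2\max(k,D)},$$
which gives (A1). If $\beta\le1$ is the Hölder exponent, Taylor expansion gives
$$\mu_j=\mu_D\{1-p(\log D)(j-D)/D\}+O\big(|(j-D)/D|^{1+\beta}\big).$$
The squared remainders over $|j-D|\le N_+$ sum to $O(N_+^{3+2\beta}D^{-2-2\beta})=o(1)$. This gives (A2) with the single frequency $0$.

*Example 2.* The regressors are orthogonal. With $f_i=f(x_i)$, we have $\mu_{j+1}=\sqrt{2/n}\sum_if_i\cos(\pi jx_i)$, and we use this formula for all $1\le j<n$. Let $\lambda_j=2n\sin\{\pi j/(2n)\}\ge2j$. Summing by parts once in case (b) and twice in case (a), and putting $p=1$ and $p=2$ respectively, we obtain
$$\mu_{j+1}=-\sqrt{2n}\,\lambda_j^{-p}\{T(j)+\beta_{n,j}+O(n^{-1/2}+j/n)\}. \tag{3}$$
In case (b), with jumps $J_l$ at $\tau_l$ and $H^1$ part $g$,
$$T(j)=\sum_lJ_l\sin(\pi\tau_lj),\qquad\beta_{n,j}=\sum_{i=1}^{n-1}\{g(x_{i+1})-g(x_i)\}\sin(\pi ji/n).$$
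In case (a),
$$T(j)=f'(0)-(-1)^jf'(1),\qquad\beta_{n,j}=\sum_{i=2}^{n-1}n(f_{i+1}-2f_i+f_{i-1})\cos(\pi jx_i).$$

In case (b), the discrete Parseval identity and the Cauchy–Schwarz inequality give $\sum_{j<n}\beta_{n,j}^2\le\frac12\int g'^2$. For fixed $j$, we have $\beta_{n,j}\to\int g'(x)\sin(\pi jx)\,dx$, and the squares of these limits sum to exactly $\frac12\int g'^2$. Hence
$$\sum_{j_n\le j<n}\beta_{n,j}^2\to0\quad\text{whenever }j_n\to\infty. \tag{4}$$
The same argument proves (4) in case (a), using $f''$ and cosines, with the term $j=0$ given weight $\frac12$.

Let $\tau^2>0$ be the limiting mean square of $T$, and put $D=\lfloor(2n\tau^2)^{1/(2p)}/\pi\rfloor=O(\sqrt n)$. By (3) and (4), for each fixed $A>1$,
$$\sum_{D/A\le j\le AD}\{\mu_j+(D/j)^pT(j-1)/\tau\}^2\to0. \tag{5}$$
Linearizing $(D/j)^p$ as in Example 1 gives (A2).

The partial sums of $T^2-\tau^2$ are bounded. So (5) and Abel summation give, for $D/A\le k\le AD$,
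$$\Gamma(k)=D\int_1^{k/D}(1-x^{-2p})\,dx+O\big(1+|k-D|^{1/2}\big).$$
The first term is at least $(k-D)^2/\{2(k+D)\}$. Also $m^{1/2}\le\epsilon m^2/D+C_\epsilon D^{1/3}$ for every $\epsilon>0$. This proves (A1) on that range. Now fix $A$ large. For $k>AD$, (A1) follows because $\mu_j^2\le C(D/j)^{2p}\le\frac12$ for $j>AD$. For $k<D/A$, it follows from $\Gamma(k)\ge\Gamma(\lceil D/A\rceil)-D/A\ge cD$.

*The variance estimate.* We have $\hat\sigma^2-1=O_p\{n^{-1/2}+\Delta_n(d_n)\}$. In Example 2, (3) gives $\Delta_n(d_n)=O(1/n)$. In the algebraic case, $\Delta_n(d_n)=O(n^{-\gamma})$. Since $N^{-1/2}\ge cn^{-1/3}$, (A3) follows. ∎

## C. Technical lemmas for the proofs of the theorems

Throughout this section, (A1) and (A2) hold.

**Lemma 1.** *For each fixed $A$ there is a $C$ such that, for all intervals $I\subseteq[D-AN,D+AN]$,*
$$\Big|\sum_{j\in I}(1-\nu_j^2)\Big|\le C\big(1+|I|/\sqrt N\big),\qquad\Big|\sum_{j\in I}(1-\mu_j^2)\Big|\le C\sqrt{|I|}.$$

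*Proof.* Let $v=\sum_l|a_{n,l}|^2$. By Abel summation, the cross terms in $|\nu_j|^2$ have bounded partial sums. Since $N/D=O(N^{-1/2})$, we get $\sum_I\nu_j^2=v|I|+O(1+|I|/\sqrt N)$. By the Cauchy–Schwarz inequality, $\sum_I(\mu_j^2-\nu_j^2)=O(\sqrt{|I|})$. Thus $\Gamma(D\pm N)=\pm N(1-v)+O(\sqrt N)$, and (A1) forces $v=1+O(N^{-1/2})$. Both bounds follow. ∎

**Lemma 2.** *Each of the following is $D+O_p(N)$:*

*(i) $k_n^L$;*

*(ii) $K$, if (A3) holds;*

*(iii) any minimizer of $W^g$ on an interval $J$, where $g$ and $J$ may be random, provided that with high probability $D\in J\subseteq[D-N_+,D+N_+]$ and $|g_j-\mu_j|\le N^{-1/2}+|r_j|$ on $J$.*

*Proof.* Let $\rho(k)=\sqrt N+|k-D|/\sqrt N$. If $|k-D|=xN$ with $x\ge1$, then $\rho(k)\le2x\sqrt N$ and
$$\frac{(k-D)^2}{k+D}\ge\tfrac13x\sqrt N\min(x,\sqrt N).$$
By (A1), it therefore suffices to show that the function $U$ being minimized satisfies, uniformly in $k$,
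$$U(k)-U(D)\ge\tfrac12\Gamma(k)-O_p(1)\rho(k). \tag{6}$$

Let $M_t$ be partial sums of independent centred variables, with variances $v_t$. Kolmogorov's inequality on the ranges $v_t\le2^iN$, $i\ge0$, gives
$$\mathbb P\big\{|M_t|>x(\sqrt N+v_t/\sqrt N)\text{ for some }t\big\}\le8/x^2. \tag{7}$$
Let $I$ be the interval between $D$ and $k$. Since $W^\mu(k)-W^\mu(D)=\Gamma(k)\pm\sum_I(\xi_j^2-1)$, and $\Gamma\ge-c_2\sqrt N$, (7) gives (6) in case (i).

For (ii), write
$$G(k)-G(D)=\Gamma(k)+2(\hat\sigma^2-1)(k-D)\mp\sum_{j\in I}(\xi_j^2-1+2\mu_j\xi_j).$$
The last sum has variance at most $6|I|+4|\Gamma(k)|$, and $|\Gamma|\le\Gamma+2c_2\sqrt N$. So (7) and (A3) give (6).

For (iii), the increments of $W^g$ and $W^\mu$ over $I$ differ by at most
$$2\|z\|_I\|g-\mu\|_I\le N^{-1/2}\|z\|_I^2+N^{1/2}\|g-\mu\|_I^2 .$$
This is $O_p(1)\rho(k)$, because (7) gives $\|z\|_I^2=O_p(1)(N+|I|)$ uniformly. ∎

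**Lemma 3.** *If (A3) also holds, then with high probability*
$$\max_{|j-K|\le h}|\tilde\mu_j-\nu_j|\le C(N\log D)^{-1/2}.$$

*Proof.* By Lemma 2, with high probability step (b) is reached, $|K-D|\le h$, $h$ is of order $N\log^2D$, and $J=[K-2h,K+2h]$ lies in $[D-N_+,D+N_+]$.

Let $P_\Omega$ be the projection onto the restriction of $V_\Omega$ to $J$. For a non-random value of $K$ and $|\Omega|=s$, Chernoff's bound gives $\mathbb P(\|P_\Omega\xi\|^2>16s\log K)\le4^sK^{-4s}$. There are at most $(2K^2)^s$ such sets. Summing over $s\ge1$ and over $|K-D|\le D/3$ gives $O(1/D)$. So with high probability $\|P_\Omega\xi\|^2\le16|\Omega|\log K$ for all $\Omega$, at the random $K$.

Write $\nu_j$ in terms of $e^{\mathrm i\omega_l(j-K)}$, round each $|\omega_l|$ to the grid, and take the real part. This gives $g^*\in V_{\Omega^*}$ with $|\Omega^*|\le s_0$ and $g_j^*-\nu_j=O(h/K^2)$ on $J$. Hence $\|g^*-\mu\|_J\le1$ for large $n$.

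Put $s=|\tilde\Omega|$, $\lambda=40\hat\sigma^2\log K$ and $v=\tilde\mu-g^*$. Comparing $\tilde\mu$ with $g^*$ in step (b) gives
$$\|v\|_J^2+\lambda(s-s_0)\le2\langle z-g^*,v\rangle_J\le\tfrac12\|v\|_J^2+2\|P_{\tilde\Omega\cup\Omega^*}(z-g^*)\|^2\le\tfrac12\|v\|_J^2+34(s+s_0)\log K.$$
Since $\hat\sigma^2\to_p1$, with high probability $s\le C$ and $\|\tilde\mu-\nu\|_J^2\le C\log D$.

To pass to a pointwise bound we use a known argument (see Ostrovskii, 2024, Proposition 2.2). Let $V$ be a shift-invariant space of sequences of dimension $m$. The projection onto its restriction to $\{0,\ldots,h\}$ has a diagonal entry at most $m/(h+1)$. Shifting that position to $j$ gives
$$w_j^2\le\frac{m}{h+1}\sum_{|i-j|\le h}w_i^2\qquad(w\in V).$$
Apply this to $w=\tilde\mu-\nu$, which lies in such a space with $m\le4(s+s_0)$. ∎

## D. Proof of Proposition 2

Write $W=W^\nu$, whose increments are $\xi_j^2-\nu_j^2$. Define $w(I)=8(B+1)\sqrt{|I|}\,\|u\|_I$, which is nondecreasing under inclusion. Call $k\ne\kappa$ a *rival* if $W(k)-W(\kappa)\le w(I)$, where $I$ is the interval between $k$ and $\kappa$.

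*Step 1: If there is no rival, the conclusion holds.* Let $\Lambda=W(k)-W(\kappa)>w(I)$. Then $\|\xi\|_I^2\le B^2|I|+\Lambda$, so $\|z\|_I^2\le4B^2|I|+2\Lambda$. Replacing $\nu$ by $g$ changes $W(k)-W(\kappa)$ by at most
$$2\|u\|_I\|z\|_I\le4B\sqrt{|I|}\,\|u\|_I+4\|u\|_I^2+\tfrac12\Lambda\le\tfrac12w(I)+\tfrac12\Lambda<\Lambda .$$
Hence $W^g(k)>W^g(\kappa)$.

*Step 2: A bound on the probability of a rival.* A dyadic block is an interval $Q=(s,s+m]\subseteq(0,3M]$, where $m$ is a power of two dividing $s$. Put
$$Q^*=[s-3m,s+4m]\cap[0,3M],\qquad p_Q=\mathbb P(\kappa\in Q^*).$$
Let $\kappa_-$ minimize $W$ on $[0,s]$, and let $\kappa_+$ minimize $W$ on $[s+m,3M]$. The event $E_Q=\{\kappa_-,\kappa_+\in Q^*\}$ depends only on the $\xi_j$ with $j\notin Q$. It implies $\kappa\in Q^*$, so $\mathbb P(E_Q)\le p_Q$.

Suppose that there is a rival to the right of $\kappa$, and let $k$ be the largest. For $j>k$,
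$$W(j)>W(\kappa)+w((\kappa,j])\ge W(k).$$
Let $Q$ be a longest dyadic block in $(\kappa,k]$. Then $k-\kappa<4m$, so $[\kappa,k]\subseteq Q^*$. Moreover $\kappa_-=\kappa$, $\kappa_+\le k$ and $W(\kappa_+)\le W(k)$. Thus
$$E_Q\text{ occurs and }|W(\kappa_+)-W(\kappa_-)|\le w(Q^*). \tag{8}$$
For a rival to the left of $\kappa$, taking the smallest one gives (8) for some $Q$ in the same way.

Given the $\xi_j$ with $j\notin Q$, the difference in (8) is a constant plus a $\chi_m^2$ variable. Now
$$\sup_x\mathbb P(|\chi_m^2-x|\le a)\le C(a/\sqrt m)^{1/2}.$$
For $m=1$ this is direct, and for $m\ge2$ it holds because the density is at most $C/\sqrt m$. Therefore
$$\mathbb P(\text{there is a rival})\le C\sum_Qp_Q\|u\|_{Q^*}^{1/2}. \tag{9}$$

*Step 3: $p_Q\le C\sqrt{m/M}$ whenever $\|u\|_{Q^*}>0$.* We may assume that $M$ is large and $7m\le M/2$. The right endpoint $b$ of $Q^*$ is then at most $5M/2$. Put $M'=\lfloor M/2\rfloor$, $\delta=B/\sqrt M$, and
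$$V_t=\sum_{b<j\le b+t}(\xi_j^2-1+\delta),\qquad x=B+\max_{k\in Q^*}\{W(b)-W(k)\}.$$
The variable $x$ is independent of $V$, and $Ex\le C\sqrt m$ by (2) and Doob's inequality. If $\kappa\in Q^*$, then (2) gives $V_t\ge-x$ for all $t\le M'$.

Let $\tau$ be the first time that $V_t<-x$, truncated at $M'$. The steps of $V$ are at least $-1$, so $V_\tau\ge-x-1$. Let $\phi=Ee^{-3\delta V_1}$. Then $\log\phi=6\delta^2+O(\delta^3)\ge1/M'$. Optional stopping gives
$$1=E(e^{-3\delta V_\tau}\phi^{-\tau}\mid x)\le e^{3\delta(x+1)}\{1-(1-e^{-1})\mathbb P(\tau=M'\mid x)\}.$$
Hence $p_Q\le\mathbb P(\tau=M')\le6\delta(Ex+1)\le C\sqrt{m/M}$.

*Step 4: Summation.* For a given $m$, each point lies in at most eight of the sets $Q^*$. So $\sum p_Q\le8$ and $\sum\|u\|_{Q^*}^2\le8\|u\|^2$. By Hölder's inequality and Step 3,
$$\sum_{|Q|=m}p_Q\|u\|_{Q^*}^{1/2}\le\Big(\sum p_Q\Big)^{3/4}\Big(\sum p_Q\|u\|_{Q^*}^2\Big)^{1/4}\le C\|u\|^{1/2}(m/M)^{1/8}.$$
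Summing over the powers of two $m\le3M$ in (9) completes the proof. ∎

## E. Proof of Theorem 1

*Case 1.* For $j>k_0$ we have $z_j=\xi_j$. The strong law of large numbers gives $K=O_p(1)$ and $\sup_mm^{-1}\sum_{k_0<j\le k_0+m}\xi_j^2=O_p(1)$. Also $z_{k_0}^2/\log n\to_p\infty$. So with high probability step (a) uses the penalty $\log n$ and returns $k_0$. By (1), $k_n^L=k_0$ with high probability.

*Case 2.* Let $\tilde k$ minimize $W^{\tilde\mu}$ on $|k-K|\le h$, and let $\kappa$ minimize $W^\nu$ on $|k-D|\le N_+$. Fix $\epsilon>0$. By Lemmas 2 and 3, there is an integer $A$ such that, for large $n$,
$$\mathbb P\{k_n^L,\tilde k,\kappa\in[D-AN,D+AN]\}\ge1-\epsilon. \tag{10}$$

We apply Proposition 2 to the window $[D-AN,D+2AN]$, with $M=AN$. Condition (2) holds by Lemma 1. Take
$$u_j=|r_j|+C(N\log D)^{-1/2}\quad\text{for }D-AN<j\le D+AN,$$
with $C$ from Lemma 3, and $u_j=0$ elsewhere. Then $\|u\|\to0$. So the event in Proposition 2, which is an event about $z$, has high probability when $z$ has mean $\nu$ on the window. The actual law of $z$ on the window is within total variation distance $\|r\|\to0$ of that law. Hence the event also has high probability under the actual law.

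Use it for the two sequences that equal $\mu$ and $\tilde\mu$, respectively, on $(D-AN,D+AN]$ and equal $\nu$ elsewhere. Together with (10), this gives $k_n^L=\kappa=\tilde k$ with probability at least $1-\epsilon-o(1)$. As $\epsilon$ is arbitrary, $\tilde k=k_n^L$ with high probability.

Finally, with $I$ the interval between $K$ and $k_n^L$,
$$G(k_n^L)-G(K)\le2\hat\sigma^2|I|+\|z\|_I^2=O_p(N)=o_p(h).$$
So with high probability $k_n^L$ meets the second constraint in step (c), and $\hat k_{\rm SLC}=k_n^L$. ∎

## F. Proof of Theorem 2

Let $\mathcal G$ be the σ-field generated by the $|z_j|$, $S_n(d_n)$ and any external randomization. By (1), $\hat k$ is $\mathcal G$-measurable. By Lemma 2, it suffices to show that $\mathbb P(\hat k=k_n^L,\ |\hat k-D|\le AN)\to0$ for each fixed $A$. Below, $|k-D|\le AN$ and $|j-D|\le(A+1)N$.

Write the increments of $W^\mu$ as $X_j=z_j^2-2t_js_j$, where $t_j=|z_j\mu_j|$ and $s_j=\operatorname{sign}(z_j\mu_j)$. Given $\mathcal G$, the $s_j$ are independent with means $\tanh t_j$. So $X_j$ has conditional variance $v_j=4t_j^2/\cosh^2t_j\le4$, and its conditional third absolute central moment is at most $16t_j^3/\cosh^2t_j\le C$. Since $\mu_j$ is bounded, $Ev_j\ge c\mu_j^2$. By Lemma 1, Hoeffding's inequality and a union bound, with high probability
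$$\sum_{j\in I}v_j\ge c|I|\quad\text{for every interval with }|I|\ge\sqrt N. \tag{11}$$

Let $\ell=\lfloor\log_2N\rfloor$. Put $I_{k,0}=\{k+1\}$ and $I_{k,i}=(k+2^{i-1},k+2^i]$ for $1\le i\le\ell$. Define
$$Y_{k,i}=2^{-i/2}\sum_{j\in I_{k,i}}X_j,\qquad Z_{k,i}=E(Y_{k,i}\mid\mathcal G),\qquad U_{k,i}=2^{-i/2}\{W^\mu(k+2^i)-W^\mu(k)\}.$$
Since $X_j=\xi_j^2-\mu_j^2$, Lemma 1 gives $Ee^{|Y_{k,i}|/4}\le C$. The inequalities of Jensen and Cauchy–Schwarz then give $Ee^{(|Y_{k,i}|+|Z_{k,i}|)/8}\le C$. For fixed $k$, the pairs $(Y_{k,i},Z_{k,i})$ are independent in $i$. So there is a $C_1$ with
$$\mathbb P\Big\{\sum_i(|Y_{k,i}|+|Z_{k,i}|)>C_1\ell\Big\}\le4^{-\ell}.$$
There are $O(2^\ell)$ values of $k$. Also $U_{k,i}=2^{-1/2}U_{k,i-1}+Y_{k,i}$, so $\sum_i|U_{k,i}|\le4\sum_i|Y_{k,i}|$. Hence, with high probability,
$$\sum_{i=1}^\ell(|U_{k,i-1}|+|Z_{k,i}|)\le4C_1\ell\quad\text{for all }k. \tag{12}$$

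Call $i\ge1$ *good* for $k$ if $|I_{k,i}|\ge\sqrt N$, the inequality in (11) holds for $I_{k,i}$, and $|U_{k,i-1}|+|Z_{k,i}|\le20C_1$. Under (11) and (12), every $k$ has at least $\ell/4$ good indices when $n$ is large.

Now condition on $\mathcal G$, take $k=\hat k$, and reveal the signs in $I_{k,0},I_{k,1},\ldots$ in turn. Whether $i$ is good is known before $I_{k,i}$ is revealed. If it is good, the Berry–Esseen theorem shows that $U_{k,i}<0$ with conditional probability at least some constant $c'>0$. But $\hat k=k_n^L$ requires $U_{k,i}\ge0$ for all $i$. The probability in question is therefore at most $(1-c')^{\ell/4}+o(1)\to0$. ∎

## G. Proof of Theorem 3

(i) The risks under $t\boldsymbol f_n$ are $t^2\Delta_n(k)+k/n$. These are distinct affine functions of $t^2$, so the minimizer is unique except at finitely many $t$. Also $\mathcal A_n^R(s)\subseteq\mathcal A_n^R(t)$ for $s$ near $t$. It follows that the sets
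$$F_m=\big\{t:\mathbb P_t\{\hat k\in\mathcal A_n^R(t)\}\ge\tfrac23\text{ for all }n\ge m\big\}$$
are closed in $(0,\infty)$. If $\hat k$ were $\mathcal R$-consistent on an open interval, Baire's theorem would give an $F_m$ containing an interval $[t,t']$ with $t<t'$.

The formulas for $D$ in Appendix B give $\liminf D_n(t')/D_n(t)>1$. By (A1), every risk minimizer is $D+O(N)$. So $\mathcal A_n^R(t)$ and $\mathcal A_n^R(t')$ are disjoint for some $n\ge m$. There is then a $t_0\in(t,t')$ at which the unique minimizer changes from some $k$ to some $k'\ne k$. Approaching $t_0$ from both sides gives $\mathbb P_{t_0}(\hat k=k)\ge\frac23$ and $\mathbb P_{t_0}(\hat k=k')\ge\frac23$, a contradiction.

(ii) Here $D=D_n(1)$ is of order $n^{1/(1+\gamma)}$. Let $\mathcal T_k=\{t\in[1,2]:k\in\mathcal A_n^R(t)\}$. For large $n$, it is empty unless $D-1\le k<d_n$. In that case it lies in $[1/\mu_k,1/\mu_{k+1}]$. Since $\mu_k/\mu_{k+1}=1+O(1/k)$, its length is $O(1/D)$. Let $\varphi_t$ be the density of $\boldsymbol y_n$ under $\mathbb P_t$. Conditionally on any randomization, the integral in the theorem equals
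$$\int\!\!\int_{\mathcal T_{\hat k(y)}}\varphi_t(y)\,dt\,dy\le\frac CD\int\sup_{1\le t\le2}\varphi_t(y)\,dy=\frac CD\Big(1+\frac{\|\boldsymbol f_n\|}{\sqrt{2\pi}}\Big)=O(\sqrt n/D).$$
This tends to zero because $\gamma<1$. ∎

## H. Proof of Theorem 4

**Lemma 4.** *Assume (A1) and (A2), and let $\hat k$ be $\mathcal L$-consistent under $\boldsymbol f_n$. For each $\epsilon>0$ there is a smooth, compactly supported $\psi\ge0$ with $|\psi'|\le\epsilon$ and the following property. Put*
$$\delta_j=\mu_jN^{-1/2}\psi\{(j-D)/N\}.$$
*Then $\|\delta\|=O(1)$, and under the mean $\boldsymbol f_n+\sum_j\delta_j\boldsymbol q_j$ the probability that $\hat k$ minimizes the loss is at most $\epsilon+o(1)$.*

*Proof.* Let $\mathbb P'$ be the perturbed law, and let $k^\mu$ be the minimizer of $W^\mu$, regarded as a function of the data. For any fixed $\psi$ we have $\|\delta\|=O(1)$, so $\mathbb P'$ is contiguous to $\mathbb P$. Hence $\mathbb P'(\hat k=k^\mu)\to1$.

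Under $\mathbb P'$, write $z=\mu+\delta+\xi$. By Kolmogorov's inequality,
$$W^\mu(k)=\sum_{j\le k}\{(\xi_j+\delta_j)^2-\mu_j^2\}=\sum_{j\le k}(\xi_j^2-\mu_j^2)+O_p(1)$$
uniformly in $k$. The remainder is negligible compared with $\sqrt N$. So the proof of Lemma 2(i), together with Lemma 1 and (7), gives an integer $A$ and a constant $A'>0$, *neither depending on $\psi$*, such that
$$|k^\mu-D|\le AN,\qquad W^\mu(D+2AN)-W^\mu(k^\mu)\le A'\sqrt N$$
with $\mathbb P'$-probability at least $1-\epsilon-o(1)$.

Choose $\psi$ equal to $A'/A$ on $[-A,2A]$ and decaying slowly enough outside. By Lemma 1 and (7), $\sum_{k<j\le D+2AN}z_j\mu_j\ge AN-O_p(\sqrt N)$ uniformly in $|k-D|\le AN$. On the event above,
$$W^{\mu+\delta}(D+2AN)-W^{\mu+\delta}(k^\mu)\le A'\sqrt N-2A'\sqrt N+O_p(1).$$
The right side is negative with high probability, and then $k^\mu$ does not minimize the loss under $\mathbb P'$. ∎

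For fixed $n$, the success probability $\mathbb P(\hat k=k_n^L)$ is continuous in $\boldsymbol f_n$. Indeed, the densities are continuous in $L_1$, and for almost every data vector the minimizer of $W^\mu$ is locally constant in $\mu$.

(i) Start with $f^{(0)}(x)=x$. Given $f^{(i-1)}$ in Example 2(a), apply Lemma 4 with $\epsilon=2^{-i-2}$. The perturbation at sample size $n$ amounts to adding
$$g_n(x)=\sqrt{2/n}\sum_j\delta_j\cos\{\pi(j-1)x\}.$$
Its derivative vanishes at $0$ and $1$. Since $D$ is of order $n^{1/4}$, we have $\|g_n\|_{H^s}=O(D^sn^{-1/2})\to0$ for every $s<2$. We can therefore choose $n_i>n_{i-1}$ so large that $f^{(i)}=f^{(i-1)}+g_{n_i}$ has the following properties:

1. Its success probability at $n_i$ is at most $2^{-i}$.
2. Its success probabilities at $n_1,\ldots,n_{i-1}$ differ from those of $f^{(i-1)}$ by at most $2^{-i}$.
3. $\|g_{n_i}\|_{H^{2-1/(i+2)}}\le2^{-i}$.

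The function $f^{(i)}$ is again in Example 2(a). The sequence converges in every $H^s$ with $s<2$, and hence in $C^1$. Its limit $f$ has $f'(0)=f'(1)=1$, and its success probability at $n_i$ is at most $2^{1-i}$.

(ii) Repeat the construction starting from $\theta(x)=1/x$. At stage $i$, multiply $\theta(x)$ by $1+N^{-1/2}\psi\{(x-D)/N\}$. As $n_i\to\infty$, the change in $\{\theta(j)\}$ tends to zero in $\ell_2$. So we can choose $n_i$ such that properties 1 and 2 hold and the supports of successive perturbations are disjoint. On its support, the $i$th perturbation changes the local exponent by at most $xN^{-3/2}\sup|\psi'|\le2^{-i-1}$. Every finite stage therefore belongs to Example 1. The limit $\theta$ is smooth and decreasing, has $p(t)\to1$, and has success probability at most $2^{1-i}$ at $n_i$. ∎
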